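# The Exchange Cap in Greedy Assortment Optimization: An Exact Threshold and the Cost of Falling Short

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GreedyOPT algorithm of Farias, Jagabathula and Shah searches for a best assortment of at most $C$ out of $N$ products by greedy additions and exchanges. A parameter $b$ caps how often a product may be exchanged out at each assortment size. They show that $b\ge C+1$ makes the algorithm exact under the multinomial logit (MNL) model. We determine how far the cap can be lowered, for MNL instances with exact revenues in which an optimal assortment fills the capacity. The algorithm is exact on all such instances if and only if $3b\ge\min\{C,N-C+2\}$. Started from the empty set, its worst-case relative loss over all $N$ is $\Theta(4^{-b}/C)$ when $b\ge2$ and $C\ge(b+1)^{2b}$. For all $2\le b<C/3$, this loss is $C^{-1}\,\Theta(\min\{1,b^{-1}\ln(C/b)\})^{2b}$. For $b=1$ we determine it up to a factor $O(\log C/\log\log C)$.

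## 1. Introduction

This paper concerns a tuning parameter of a general-purpose method for assortment optimization. A firm with $N$ products wants to solve
$$\max_{|M|\le C} R(M),$$
where the expected revenue $R(M)$ is available only through a subroutine. Farias, Jagabathula and Shah (2011) proposed GreedyOPT for this setting. It enlarges the assortment one product at a time and improves it by greedy exchanges at each size. To bound the running time, a product that has been exchanged out $b$ times is set aside until the next size. The user must choose $b$, and would like to know what a small value costs.

The natural test case is the MNL model, for which Rusmevichientong, Shen and Shmoys (2010) give a direct algorithm when the parameters are known. Farias et al. prove that GreedyOPT is exact under this model if $b\ge C+1$. Their guarantee for noisy revenues also assumes a cap at least of order $C$. Jagabathula (2014) studies a related local search with deletions, ADXOpt, and obtains exactness with the removal limit $\min\{C,N-C+1\}$. These are sufficient conditions. We know of no earlier lower bound on the cap that grows with $C$, and no guarantee for GreedyOPT with a constant cap.

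**Overview of our approach.** As in the works above, each product is represented by a line, and a greedy exchange replaces the lowest line in the assortment by the highest line outside it. We follow one product as it leaves and returns. Each round trip forces three new lines to overtake it, which gives the exact threshold. Each round trip also divides a measure of suboptimality by at least four, which bounds the loss. One family of instances, with only three distinct weights, shows that both constants are best possible.

**Guarantees and limits.** Assume that revenues are exact and that some optimal assortment has $C$ products. The least cap that guarantees optimality is then $\lceil\min\{C,N-C+2\}/3\rceil$. For large catalogs, the cap of Farias et al. can therefore be divided by three and no more. Much smaller caps are nevertheless almost as good. From the empty start, $b=2$ loses less than a fraction $1/C$ of the optimal revenue, whatever the weights and prices. The worst-case loss falls like $4^{-b}$ at first, and faster than exponentially once $b$ is well above $\log C$.

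**Organization.** Section 2 recalls the algorithm and Section 3 states the results. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2. Description of GreedyOPT

The algorithm consists of *calls* to a subroutine, GreedyADD-EXCHANGE, which takes an assortment as input. At the start of a call every product is *available*. There are two kinds of *move*:

- An *exchange* replaces a member of the current assortment by an available product outside it.
- An *addition* inserts an available outside product. At most one addition is made per call.

The call repeatedly makes the permitted move of highest revenue, and it stops when no permitted move strictly increases the current revenue. A product that has been exchanged out $b$ times is *banned*, that is, unavailable for the rest of the call. Ties are broken arbitrarily.

The printed pseudocode of Farias et al. tests improvement against the input assortment. We follow their text and proofs, which test it against the current one.

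Given an initial size $S$, GreedyOPT applies $C-S$ successive calls to every assortment of size $S$ and returns the best result. For $S=0$, Farias et al. bound the number of revenue evaluations by $O(N^2C^2b)$.

## 3. Theoretical guarantees and limits for GreedyOPT

An MNL instance has weights $w_i>0$ and prices $p_i>0$, with
$$R(M)=\frac{\sum_{i\in M}p_iw_i}{w(M)},\qquad w(M)=1+\sum_{i\in M}w_i .$$
Revenues are exact throughout. Let $u^*=\max_{|M|\le C}R(M)$. We say that *the capacity binds* if some optimal assortment $M^*$ has exactly $C$ products.

**Theorem 1.** *Let $N\ge C\ge2$, $0\le S\le C-2$ and $b\ge1$. GreedyOPT is exact on every $N$-product MNL instance in which the capacity binds if and only if*
$$3b\ge\min\{C,\;N-C+2\}.$$
*Sufficiency holds for every $S\le C$. Both directions hold for every tie-breaking rule.*

Thus even enumerating all starting assortments of size $C-2$ does not lower the threshold.

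Next, let $L(C,b)$ be the supremum of the relative loss $1-R(\hat M)/u^*$, where $\hat M$ is the output for $S=0$. The supremum is over all $N$, all tie-breaking rules, and all MNL instances in which the capacity binds. By Theorem 1, $L(C,b)=0$ exactly when $b\ge C/3$.

**Theorem 2.** *Let $b\ge2$.*

*(a) For every $C$, we have $L(C,b)\le 13\cdot4^{-b}/C$. If $C\ge(b+1)^{2b}$, then $L(C,b)\ge4^{-b}/(5000\,C)$.*

*(b) If $b<C/3$ and $\kappa=\min\{1,\ b^{-1}\ln(C/b)\}$, then*
$$\frac{(\kappa/400)^{2b}}{C}\le L(C,b)\le\frac{(144\,\kappa)^{2b}}{C}.$$

When $b=1$ no product returns within a call, and a different argument is needed.

**Theorem 3.** *For $C\ge4$,*
$$\frac1{192\,C}\le L(C,1)\le O\!\left(\frac{\log C}{C\log\log C}\right).$$

The guarantees have a counterpart when an optimal assortment has only $K$ products, with $S\le K<C$. The first $K-S$ calls then form a run with capacity $K$, and later calls cannot lower the revenue. Hence $b\ge\lceil C/3\rceil$ is still sufficient for exactness, and for $S=0$ the relative loss is at most $L(K,b)$.

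## 4. Proofs of the main results

We use the standard linearization of a ratio (Dinkelbach 1967, Megiddo 1979), in the notation of Farias et al. The *height* of product $i$ at $u$ is $h_i(u)=w_i(p_i-u)$. With $H_M=\sum_{i\in M}h_i$,
$$H_M(u)-u=w(M)\,(R(M)-u).\tag{1}$$
Heights decrease in $u$, and a product can overtake only a strictly heavier one. The words "above" and "below" always refer to strict inequalities between heights.

A call visits assortments $M_0,M_1,\dots$ with revenues $v_0<v_1<\cdots$, where move $t$ produces $M_t$. At *moment* $t$, heights are evaluated at $v_t$, and "inside" and "outside" refer to $M_t$. Part (b) below is essentially the noiseless case of Proposition 2 of Farias et al.

**Proposition 1.**

*(a) Exchanging $i$ for $j$ improves $M$ if and only if $j$ is above $i$ at $R(M)$. Adding $j$ improves $M$ if and only if $h_j(R(M))>0$.*

*(b) At moment $t$, the product that has just entered is at least as high as every available outside product. The product that has just left is at most as high as every inside product.*

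*(c) Suppose an exchange from $M$ yields revenue $v$, and at $v$ it removes a lowest member of $M$ and inserts a highest available outside product. Then it is strictly better than every exchange that lacks this property at $v$. The analogous statement holds for additions.*

*Proof.* Part (a) follows from (1). If $R(M')=v$, then by (1) the sign of $R(M'')-v$ is that of $H_{M''}(v)-H_{M'}(v)$. This gives (c). Varying one product at a time, it also gives (b), except for the comparison between the two exchanged products. If move $t$ exchanges $i$ for $j$, that comparison follows from (1) in the form
$$h_j(v_t)-h_i(v_t)=w(M_{t-1})(v_t-v_{t-1})>0.\qquad\square\tag{2}$$

Three consequences will be used repeatedly.

- **(F1)** The greatest outside height never increases during a run. Within a call, neither does the greatest available outside height.
- **(F2)** Suppose $x$ is inside at moment $e$, no outside product is above it, and it next leaves at move $o$. Then any other product that is outside at a moment $t\in[e,o]$ was at most as high as $x$ at some moment in $[e,t]$.
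- **(F3)** Suppose $x$ leaves at move $o$ and next enters at move $e$. Then any other product that is inside at a moment $t\in[o,e]$ was at least as high as $x$ at some moment in $[o,t]$.

For (F2), the product was either outside at $e$ or left while $x$ was inside. For (F3), it was either inside at $o$ or entered while $x$ was available outside.

From now on the capacity binds. Members of $M^*$ have nonnegative height at $u^*$, since otherwise deleting one would increase the revenue. They therefore have positive height at every $u<u^*$. By *call $s$*, for $s\le C$, we mean a call whose input has $s-1$ products.

**Proposition 2.** *A product exchanged out while an addition is still permitted has nonpositive height at that moment. If call $s$ ends with revenue less than $u^*$, then it makes an addition.*

*Proof.* Suppose exchanging $i$ for $j$ gives revenue $v\ge R(M\cup\{j\})$. Then (1) gives $v+h_i(v)=H_{M\cup\{j\}}(v)\le v$, so $h_i(v)\le0$.

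Now suppose the call ends with revenue less than $u^*$ and without an addition. Some member of $M^*$ is outside. Its height has been positive throughout, so it was never exchanged out and is available. Adding it would increase the revenue, a contradiction. $\square$

Let $\Psi_s(u)$ be the sum of the $s$ greatest heights at $u$, minus $u$. This function is decreasing, and by (1),
$$\Psi_s(u)\ge w(M)(R(M)-u)\qquad\text{whenever }|M|=s.\tag{3}$$

The theorems rest on three lemmas, which we prove at the end of the section.

**Lemma 1.** *Suppose a product re-enters $r\ge1$ times during call $s$, run without a cap. Then $3r\le N-s+1$. If the input is a best assortment of size $s-1$, then also $3r\le s-1$.*

**Lemma 2.** *Suppose call $s$ starts at revenue $v_0$ and ends at revenue $v<u^*$. Then $\Psi_s(v)\le\rho\,\Psi_s(v_0)$ holds for*

*(a) $\rho=4^{1-b}$;*

*(b) $\rho=16^b\big(9b^{-1}\ln(C/b)\big)^{2b-4}$, provided $3\le b<C/3$.*

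**Lemma 3.** *Let $b\ge1$, $k\ge0$ and $m_2,\dots,m_{2b}\ge1$ be integers. Put $\nu_\ell=1+\sum_{q>\ell}m_q$ and $C=\nu_1+b+k+1$. For every $N\ge C+\nu_1+b-1$, there is an $N$-product instance in which the capacity binds and GreedyOPT with cap $b$ is not exact, for any $S\le C-2$ and any tie-breaking rule. If $k=0$, then*
$$L(C,b)\ge\frac{4^{-b}}{12\,C}\prod_{\ell=2}^{2b}\Big(1+\frac{3\nu_\ell}{m_\ell}\Big)^{-1}.\tag{4}$$

Lemma 1 refines the count of line crossings used by Farias et al. Our use of the arithmetic–geometric mean (AM–GM) inequality to trade suboptimality against weight is modeled on Radzik's (1992) analysis of Newton's method.

### 4.1. Proof of Theorem 1

Suppose $3b\le\min\{C-1,N-C+1\}$. Lemma 3, with every $m_\ell=1$ and $k=C-3b-1$, gives an instance on which the algorithm fails.

For sufficiency, say that the cap *interferes* with a call if at some moment a move using a banned product would be improving and strictly better than every permitted move. The moves up to the first such moment, followed by the best unrestricted move, form the beginning of an uncapped call in which some product re-enters $b$ times.

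If the cap does not interfere with call $s$, then by Proposition 2 the call either reaches $u^*$ or ends with $s$ products and no improving exchange. In the latter case it holds the $s$ highest products at its own revenue. By (1), this is a best assortment of size $s$.

If $3b\ge N-C+2$, the first bound of Lemma 1 rules out interference in call $C$, whatever its input. If $3b\ge C$, consider the run that starts from a best assortment of size $S$. By induction, the second bound rules out interference in each call until $u^*$ is reached. In both cases the output is optimal. $\square$

### 4.2. Proof of Theorem 2

**Upper bounds.** Take $S=0$ and suppose the output is not optimal. By Proposition 2, the $s$th call is call $s$. Let $u_s$ be its final revenue and put $\psi_s=\Psi_s(u_s)$. Then $\psi_1=0$, and (3) applied to $M^*$ gives $u^*-u_C\le\psi_C$.

At the end of call $s$, every outside product has height at most $u^*/s$. Indeed, an available one is no higher than the lowest inside product, and the $s$ inside heights sum to $u_s$. A banned one either has nonpositive height or obeyed the same bound when it left. Hence the $(s+1)$th greatest height is at most $u^*/s$, and
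$$\Psi_{s+1}(u_s)\le\psi_s+u^*/s.\tag{5}$$

Let $\rho\le1/4$ be a factor supplied by Lemma 2. Then $\psi_{s+1}\le\rho(\psi_s+u^*/s)$. Since $(j+1)(C-j)\ge C$ for $1\le j<C$,
$$L(C,b)\le\sum_{j=1}^{C-1}\frac{\rho^j}{C-j}\le\frac1C\sum_{j\ge1}(j+1)\rho^j\le\frac{28}{9}\cdot\frac{\rho}{C}.$$

Taking $\rho=4^{1-b}$ proves the upper bound in (a). This implies the upper bound in (b) when $\kappa\ge1/2$, which includes the case $b=2$. Otherwise $b\ge3$ and $\kappa=b^{-1}\ln(C/b)\ge1/b$, so $\kappa^{-4}\le b^4\le16^b$. The factor in Lemma 2(b) is then at most $9^{-4}(144\kappa)^{2b}$. Taking the smaller of the two factors proves the upper bound in (b).

**Lower bounds.** We use (4) with $\nu_1=C-b-1$. We choose $m_{2b},\dots,m_3$ in that order and let $m_2=\nu_1-\nu_2$.

For (a), take $m_\ell=b\nu_\ell$, so that $\nu_2=(b+1)^{2b-2}$. Since $C-b-1\ge(b+1)^{2b-1}$, we also have $m_2\ge b\nu_2$. The product in (4) is at least $(1+3/b)^{-2b}\ge e^{-6}$, and $12e^6<5000$.

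For (b), suppose first that $C\le20b$. Take $m_\ell=1$ for $\ell\ge3$. Then $m_2\ge1$, and $\nu_\ell/m_\ell\le20b\le60/\kappa$ for all $\ell\ge2$.

If $C>20b$, take $m_\ell=\lceil\kappa\nu_\ell/4\rceil$. Using this rule for $\ell=2$ as well would give
$$\nu_2+m_2\le2b(1+\kappa/4)^{2b}\le2b\sqrt{C/b}\le C-b-1.$$
So the actual $m_2$ is at least as large, and $\nu_\ell/m_\ell\le4/\kappa$ for all $\ell\ge2$.

In both cases each factor in (4) is at least $\kappa/181$. This gives $C\cdot L(C,b)\ge(\kappa/362)^{2b}$. $\square$

### 4.3. Proof of Theorem 3

The lower bound is (4) with $b=1$ and $m_2=C-3$.

For the upper bound, keep the notation of Section 4.2. Let $A=\max_{s\le C}s\psi_s/u^*$, attained at $s=n$. The relative loss is at most $A/C$, and we may assume $A\ge100$. Scale prices so that $u^*=n$. Then $\psi_n=A$.

Consider a call $s$ with $\psi_s>0$. The highest outside product at its end is above some inside product, so it is banned. Its height is positive, because a member of $M^*$ is outside. Let $y_s$ be the revenue and $\lambda_s>0$ its height at the moment it left, and put $P_s=\Psi_s(y_s)$. At that moment there are $s$ inside products, all of height at least $\lambda_s$. From the end of call $s$ onward, all outside heights are at most $\lambda_s$, by (F1).

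At revenue $y_n$ the inside heights are positive and the outside heights are at most $u^*/(n-1)\le2$. Hence $A\le P_n\le2n$. Let $T=\lfloor A/8\rfloor\le n/4$. For $n-T\le s\le n$ we have $u^*/(s-1)\le2$. So (5) and the definition of $A$ give
$$A/2\le\psi_s\le P_s\le2A+2,\qquad 0<\lambda_s\le2.$$

For $s>n-T$, put $\gamma_s=\lambda_{s-1}-\lambda_s$. Let $a_s\le n$ be the number of outside products among the $s$ highest at revenue $y_s$. Pairing them with the inside products that are not among the $s$ highest gives
$$P_s\le a_s\gamma_s,\qquad\text{and hence}\qquad A/(2n)\le\gamma_s\le2.$$

For $s\ge n-T+2$, compare two decreasing lists of $s$ numbers:

- the $s-2$ greatest heights at $y_{s-2}$, followed by two copies of $\lambda_{s-2}$;
- the $s$ greatest heights at $y_s$.

The first list dominates the second entry by entry, because at most $s-2$ heights exceed $\lambda_{s-2}$ after call $s-2$. Every entry of the first list is at least $\lambda_{s-2}$, and $a_s$ entries of the second are at most $\lambda_{s-1}$. Subtracting the sums gives $a_s\gamma_{s-1}\le P_{s-2}-P_s+4$. Therefore
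$$\frac{\gamma_{s-1}}{\gamma_s}\le\frac{P_{s-2}-P_s+4}{A/2}.$$

These $T-1$ numerators sum to at most $2(2A+2)+4(T-1)\le5A$. By AM–GM,
$$\frac1C\le\frac{\gamma_{n-T+1}}{\gamma_n}\le\Big(\frac{10}{T-1}\Big)^{T-1}.$$
So $T$, and with it $A$, is $O(\log C/\log\log C)$. $\square$

### 4.4. Proof of Lemma 1

Let $x$ leave and re-enter at moves $o_1<e_1<\dots<o_r<e_r$. Just before move $e_r$ some member of $M^*$ is outside, so $x$ has nonnegative height at $e_r$ by Proposition 1(b). Its height was positive earlier. By Proposition 2 the addition precedes $o_1$, and all later moves are exchanges.

Call a product *ahead* if it is lighter than $x$ and above $x$. Call it *behind* if it is heavier than $x$ and below $x$. Both properties persist once they hold.

**First bound.** Consider an absence of $x$ from move $o$ to move $e$.

1. The product removed by move $e$ is below $x$ at moment $e-1$, by Proposition 1(a). No inside product is below $x$ at moment $o$, so $e-1>o$.
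2. The product removed by move $e-1$ is then also below $x$ at moment $e-1$, by Proposition 1(b).
3. If there is a move $e+1$, the product it removes is below an outside product at moment $e$, and hence below $x$.

These products are distinct. By (F3), each is behind at $e$ and was not behind at $o$.

Thus at least $3(r-1)$ products are behind at $o_r$. They are all outside at $o_r$ and stay outside through $e_r$. Moves $e_r-1$ and $e_r$ remove two more. Hence $3r-1\le N-s$.

**Second bound.** If the input is a best assortment of its size, no outside product is above an inside one at moment $0$. So every stay of $x$, including the first, begins at a moment $e$ at which no outside product is above $x$. Let the stay end at $o\in\{o_1,\dots,o_r\}$.

1. The product inserted by move $o$ is above $x$ at moment $o-1$. Hence $o-1>e$.
2. The product inserted by move $o-1$ is then also above $x$ at moment $o-1$.
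3. Move $o+1$ exists, and the product it inserts is above an inside product at moment $o$, and hence above $x$.

These products are distinct. By (F2), each is ahead at $o$ and was not ahead at $e$. So at least $3r$ products are ahead at $e_r$. All of them are inside at that moment, together with $x$. Hence $3r\le s-1$. $\square$

### 4.5. Proof of Lemma 2

The call ends with $s$ products, so $\Psi_s(v_0)\ge\Psi_s(v)\ge0$. We may assume $\Psi_s(v)>0$. As in Section 4.3, the highest outside product at the end is then banned and has positive height.

**Part (a).** Let $x$ be this product. It leaves and re-enters at moves $o_1<e_1<\dots<e_{b-1}<o_b$, all after the addition. Let $e_b$ denote the last moment of the call.

Define $\Gamma(t)$ in the same way as $\Psi_s(v_t)$, but with the height of each currently banned product $i$ replaced by $\min\{h_i,h_x\}$. Then $\Gamma$ is nonincreasing, $\Gamma(0)=\Psi_s(v_0)$, and $\Gamma(e_b)=\Psi_s(v)>0$. It suffices to show $\Gamma(e_{r+1})\le\Gamma(e_r)/4$ for $1\le r<b$.

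Put $t_0=e_r$ and $t_1=o_{r+1}$. Let $t_2\le e_{r+1}$ be the first moment from $t_1$ onward at which no available outside product is above $x$. All modified outside heights are then at most $h_x$, so
$$\Gamma(t_2)\le\sum_{k\in M_{t_2}}\big(h_x(v_{t_2})-h_k(v_{t_2})\big)^+.\tag{6}$$
No inside product is below $x$ at $t_1$, and $\Gamma>0$. Hence $t_2>t_1$.

Let $\lambda=h_x(v_{t_0})$. Define the *depth* $d_i(t)=\lambda-h_i(v_t)$ and the potential
$$Z_t=w(M_t)\max_{k\in M_t}d_k(t).$$
By (F1), available outside products have nonnegative depth from $t_0$ onward. No member of $M_{t_1}$ is banned at $t_0$, so (1) gives
$$Z_{t_1}\le w(M_{t_1})\,w_x(v_{t_1}-v_{t_0})\le w_x\Gamma(t_0).\tag{7}$$

*The potential does not increase after $t_1$.* Let move $t>t_1$ exchange $i$ for $j$. We first find a moment $t'\in[t_0,t-1]$ with $d_j(t')\ge\max\{d_i(t'),0\}$.

If some move in $(t_0,t-1]$ inserted $i$ or removed $j$, take the last such move and apply Proposition 1(b). Otherwise $j$ is outside at $t_0$, and $i\ne x$ is inside throughout $[t_0,t_1]$. Then $i$ is at least as high as $x$ at $t_1$. By (F3), this also holds at some moment in $[o_r,t_0]$. By linearity it holds at $t_0$, so $t'=t_0$ works.

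Since $j$ overtakes $i$ after $t'$, we have $w_i>w_j$. Thus $w_id_j-w_jd_i\ge0$ at $t'$. This expression does not depend on the revenue, so it is also nonnegative at $t$. Using (2) for the equality,
$$Z_{t-1}\ge w(M_{t-1})\,d_i(t-1)=\big(w(M_{t-1})-w_i\big)d_i(t)+w_id_j(t)\ge w(M_t)\,d_i(t)\ge Z_t.\tag{8}$$

*The potential bounds (6).* Let move $t_2$ exchange $i$ for $j$. Put $\tau=v_{t_2}-v_{t_0}$ and evaluate depths at $t_2$. The terms of (6) are $(d_k-w_x\tau)^+$. Also $d_i\ge d_j\ge0$, and $d_i\ge d_k$ for all $k\in M_{t_2}$.

By the choice of $t_2$, each member $k$ of $M_{t_2-1}$ was at least as high as $x$ at some moment in $[t_1,t_2)$. If $k$ is below $x$ at $t_2$, it was therefore above $x$ at $t_0$, and so $0\le d_k\le w_k\tau$. If $j$ is below $x$, then so is $i$, and $d_j\le d_i\le w_i\tau$.

For $0\le d\le w\tau$, AM–GM gives
$$d-w_x\tau\le\frac{d^2}{4w_x\tau}\le\frac{wd}{4w_x}.$$
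Apply this to each nonzero term of (6), and then use (8) and (7):
$$\Gamma(t_2)\le\frac{1}{4w_x}\Big(d_i\sum_{k\in M_{t_2}\setminus\{j\}}w_k+w_id_j\Big)\le\frac{Z_{t_2-1}}{4w_x}\le\frac{\Gamma(t_0)}4 .$$
This proves (a).

**Part (b).** Now let $x$ be the first product in the call to be banned at a positive height, with $o_r$ and $e_r$ as before. Until $x$ is banned, every banned product is below it. So no outside product is above $x$ at $e_1,\dots,e_{b-1}$. Write $\Gamma(t)=\Psi_s(v_t)$, without modification.

For $1\le r\le b-1$, define:

- $q_r$ as $s$ minus the number of products that are lighter than $x$ and above it at $e_r$;
- $V_r$ as the sum of $w_k/w_x-1$ over the products $k$ that are heavier than $x$ and above it at $e_r$.

Then $1\le q_r\le C$, and both sequences are nonincreasing.

Fix $r\le b-2$, and put $t_0=e_r$, $t_1=o_{r+1}$ and $t_2=e_{r+1}$. Let $m_r$ be the number of outside products above $x$ at $t_1$. By (F2), they are lighter than $x$ and were not above it at $t_0$. No inside product is below $x$ at $t_1$, so
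$$\Gamma(t_1)\le m_rw_x(v_{t_1}-v_{t_0}),\qquad1\le m_r\le q_r-q_{r+1}.$$

Let $K$ be the set of inside products below $x$ at $t_2$, and put $\omega_r=\sum_{k\in K}(w_k/w_x-1)$. By (F3), these products are heavier than $x$ and were at least as high as $x$ at $t_1$. Hence
$$\Gamma(t_2)\le\omega_rw_x(v_{t_2}-v_{t_1}),\qquad\omega_r\le V_r-V_{r+1}.$$

Next we bound the weights of the two assortments. Every member of $M_{t_1}$ or $M_{t_2}$ that is lighter than $x$ is above $x$ at $t_2$, by (F3). So $M_{t_2}$ has at least $q_{r+1}$ members of weight at least $w_x$, and $M_{t_1}$ has at least $q_{r+1}+m_r$.

Both assortments also contain $K$ and the products counted by $V_{r+1}$. For $M_{t_1}$, the reason is that these products are above $x$ throughout $[t_0,t_1)$, so they are inside at $t_0$ and cannot leave before $x$ does. With $Y_r=q_{r+1}+V_{r+1}+\omega_r$, we obtain
$$w(M_{t_1})\ge w_x(Y_r+m_r),\qquad w(M_{t_2})\ge w_xY_r.$$

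By (3), $\Gamma(t_0)\ge w(M_{t_1})(v_{t_1}-v_{t_0})$ and $\Gamma(t_1)\ge w(M_{t_2})(v_{t_2}-v_{t_1})$. Therefore
$$\frac{\Gamma(e_{r+1})}{\Gamma(e_r)}\le\frac{m_r\,\omega_r}{(Y_r+m_r)Y_r}\le\frac{m_r}{q_{r+1}+m_r}\cdot\frac{\omega_r}{Y_r}\min\Big\{1,\frac C{Y_r}\Big\}.$$

Let $f(y)=\min\{1,C/y\}/(y+b)$. This function is decreasing, and
$$\int_0^\infty f\le\ln(1+C/b)+1\le3\ln(C/b).$$
Since $q_{r+1}\ge b-1-r$, the last bound on the ratio is at most
$$\Big(1+\frac b{b-1-r}\Big)^2\cdot m_rf(q_{r+1}+m_r)\cdot\omega_rf(Y_r).$$

The intervals $(q_{r+1},q_{r+1}+m_r]$ are pairwise disjoint, and so are the intervals $(Y_r-\omega_r,Y_r]$. Hence $\sum_rm_rf(q_{r+1}+m_r)$ and $\sum_r\omega_rf(Y_r)$ are each at most $3\ln(C/b)$. Multiplying over $r=1,\dots,b-2$ and applying AM–GM gives
$$\frac{\Psi_s(v)}{\Psi_s(v_0)}\le\binom{2b-2}{b}^2\Big(\frac{3\ln(C/b)}{b-2}\Big)^{2b-4}.$$
The binomial coefficient is at most $4^b$, and $b-2\ge b/3$. This proves (b). $\square$

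### 4.6. Proof of Lemma 3

**The instance.** Put $m_1=1$, $m_{2b+1}=0$ and $\eta=1/C$. We give the heights as functions of $z=u-u_0$. The number $u_0$ and the crossing points $c_1,\dots,c_{2b}$ are fixed below.

| Products | Number | Weight | Height |
|---|---|---|---|
| $x$ | $1$ | $1+\eta$ | $h_x=1-(1+\eta)z$ |
| block $G_\ell$, $\ell\le 2b$ odd | $m_\ell+1+m_{\ell+1}$ | $\eta$ | $h_x+(z-c_\ell)$ |
| block $G_\ell$, $\ell\le 2b$ even | $m_\ell+1+m_{\ell+1}$ | $2+\eta$ | $h_x-(z-c_\ell)$ |
| spares | $k$ | $2+\eta$ | $h_x-(z-1)$ |

There are $C+\nu_1+b-1$ products. Let $I$ consist of $x$, the even blocks and the spares, so that $|I|=C-1$. Let $u_0$ be the sum of their heights at $z=0$. This determines the prices and makes $R(I)=u_0$.

**The intended moves.** Starting from $I$, consider phases $\ell=1,\dots,2b$, each with two parts.

1. Make $m_\ell$ *block moves*. For $\ell=1$, add a member of $G_1$. For $\ell\ge2$, each block move removes a member of the even block among $G_{\ell-1},G_\ell$ and inserts a member of the odd one. This uses up $G_{\ell-1}$.
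2. If $\ell$ is odd, exchange $x$ for a member of $G_\ell$. If $\ell$ is even, exchange a member of $G_\ell$ for $x$.

Let $u_0+z_\ell$ be the revenue after phase $\ell$, with $z_0=0$, and set $c_\ell=z_{\ell-1}+\varepsilon$. This definition is not circular. By (1), $R(M)-u_0=(H_M(u_0)-H_I(u_0))/w(M)$, so $z_\ell$ depends only on $c_1,\dots,c_\ell$.

Take $\varepsilon=0$ first. The addition inserts a product of height $1$. In a block move of phase $\ell\ge2$, the entering height exceeds the leaving height by $2z-c_{\ell-1}-c_\ell$. In a move involving $x$, it does so by $z-c_\ell$. By induction, every move strictly increases the revenue.

By continuity, the same is true for small $\varepsilon>0$, and the first move of phase $\ell$ still takes $z$ beyond $c_\ell$. Fix such an $\varepsilon$. Then $0<c_1<\dots<c_{2b}$, and every value of $z$ reached in phase $\ell$ is greater than $c_\ell$ and less than all later crossing points.

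For $z\le0$, the members of $I$ have positive height and are above all other products. So $I$ is optimal among assortments of at most $C-1$ products. It follows that the capacity binds.

It also follows that, in a $C$-product assortment with revenue greater than $u_0$, every member has positive height at that revenue. Otherwise deleting it would give an assortment better than $I$. Every product belongs to some intended assortment, so all prices exceed $u_0>0$. Applying the observation to $x$ in the last intended assortment gives $z_{2b}<1$.

**The algorithm makes these moves.** Let $S\le C-2$. By Proposition 2, every run passes through call $C-1$, during which $z\le0$. A member of $I$ cannot leave before the addition in that call, because its height is positive. After the addition it can be the lowest member only if the assortment is $I$, and then no exchange improves. So no member of $I$ is banned, and the call ends at $I$. In particular, call $C$ must begin with an addition.

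Consider a move of phase $\ell$, with heights evaluated at the revenue it produces. The products above $x$ are the odd blocks of index at most $\ell$, the even blocks of index greater than $\ell$, and the spares. All others are below $x$.

So the only outside products above $x$ belong to the odd block in use, and the only inside products below $x$ belong to the even block in use. After the block moves, $x$ is the unique lowest inside product if $\ell$ is odd, and the unique highest outside product if $\ell$ is even. By Proposition 1(c), each intended move is the unique best move, up to identical products.

The call therefore follows the intended moves, except the last. That move is forbidden, because $x$ left for the $b$th time in phase $2b-1$. At this point the lowest inside product belongs to $G_{2b}$. Every outside product other than $x$ belongs to an even block and is no higher. So the call stops at a suboptimal assortment.

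To reach a larger $N$, include products of weight $\eta$ and price $u_0/2$. They are below all members of $I$ for $z\le0$ and have negative height for $z\ge0$, so the argument is unchanged.

**The loss.** Let $k=0$. Since $L$ is a supremum, we may compute in the limit $\varepsilon\to0$. Let the assortment after the block moves of phase $\ell$ have weight $W_\ell$ and revenue $u_0+z_{\ell-1}+\Delta_\ell$. Applying (1) at $u_0+z_{\ell-1}$ gives
$$W_1\Delta_1=1,\qquad W_\ell\Delta_\ell=m_\ell(z_{\ell-1}-z_{\ell-2})\ge m_\ell\Delta_{\ell-1}\quad(\ell\ge2).$$

For a $C$-product assortment, $w(M)$ equals $2$, plus $1$ if it contains $x$, plus $2$ for each member of an even block. After the block moves of phase $\ell-1$, at most
$$(m_\ell+\nu_\ell-1)+(2b-\ell+1)\le m_\ell+2\nu_\ell-1$$
such members remain. Hence $W_{\ell-1}\le2m_\ell+6\nu_\ell$. Also $W_{2b}=4$, and the forbidden move would lead to an assortment of weight $3$. That move would gain
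$$\frac{\Delta_{2b}}3\ge\frac1{12}\prod_{\ell=2}^{2b}\frac{m_\ell}{W_{\ell-1}}\ge\frac{4^{-b}}6\prod_{\ell=2}^{2b}\Big(1+\frac{3\nu_\ell}{m_\ell}\Big)^{-1}.$$
Every height at $u_0$ is at most $2$, so $u^*=H_{M^*}(u^*)\le2C$. Dividing by $u^*$ gives (4). $\square$

## 5. Summary and discussion

Under the MNL model with exact revenues and a binding capacity, exactness and near-optimality require very different caps. On large catalogs, exactness requires $b=\lceil C/3\rceil$. A relative loss below $1/C$ requires only $b=2$, and Theorem 2 describes the range in between.

Our bounds for $b=1$ differ by a factor of order $\log C/\log\log C$, and we have not determined whether $L(C,1)=O(1/C)$. The lower bounds concern the cap of GreedyOPT, not the number of revenue evaluations that an arbitrary algorithm needs. We have not treated ADXOpt or noisy revenues. In particular, we do not know whether the noise guarantee of Farias et al. survives with a constant cap, up to an additional loss of order $1/C$.

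## References

Dinkelbach, W. 1967. On nonlinear fractional programming. *Management Science* 13(7) 492–498.

Farias, V. F., S. Jagabathula, D. Shah. 2011. Assortment optimization under a nonparametric choice model. arXiv:1108.3596.

Jagabathula, S. 2014. Assortment optimization under general choice. Working paper, New York University, available at SSRN.

Megiddo, N. 1979. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research* 4(4) 414–424.

Radzik, T. 1992. Newton's method for fractional combinatorial optimization. *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science*, 659–669.

Rusmevichientong, P., Z.-J. M. Shen, D. B. Shmoys. 2010. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research* 58(6) 1666–1680.
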